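# Short coloring sequences for answer set programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konczak, Linke and Schaub characterized the answer sets of a finite normal logic program by sequences of colorings of its rule dependency graph, in which choices alternate with well-founded propagation. We determine exactly how many choices such a sequence needs. We then bound this number in terms of ν, the largest number of vertex-disjoint cycles that each have a positive even number of negative edges. Purely positive cycles are not counted.

For programs with n rules, O(√(νn) log n) choices suffice, and Ω(√(νn)) can be necessary with this propagation. If the positive edges form a graph of directed tree-width d, then polynomially many choices in ν and d suffice, independently of n. For classes of positive graphs closed under butterfly minors, bounded directed tree-width is also necessary for a bound in ν alone.

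As a consequence, all answer sets can be computed in polynomial time when fixed bounds on ν and d are given. Earlier results based on even cycles need a small set meeting all of them. The smallest such set can have Ω(√n) elements even when ν = 1 and d ≤ 1.

**Keywords:** answer set programming, operational semantics, even cycles, directed tree-width

## 1 Introduction

An answer set solver alternates between drawing consequences and making choices. The consequences take polynomial time, so the choices are the source of exponential cost. It is therefore natural to ask which features of a program force many choices.

Konczak, Linke and Schaub (2006) provide a setting in which this question is precise. They color the rules of a program as applied or not applied. A total coloring represents an answer set exactly if it can be reached by repeatedly choosing the color of one rule and closing under two propagation operators. Their theorem gives no bound on the number of choices other than the number of rules.

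Later work traced the need for choices to even cycles through negation. The best bounds of this kind that we know of depend on the size τ of a smallest set meeting all even cycles (Fichte 2012; Fichte and Szeider 2015; Trinh et al. 2025). The largest number ν of disjoint even cycles is at most τ and can be far smaller. Indeed, τ is unbounded already for ν = 1.

We strengthen the characterization so that it depends on ν. The first step is an exact formula for the length of a shortest sequence, in terms of subgraphs that record why each rule has its color. Positive recursion is the main difficulty in bounding this length. Positive loops among false atoms cost no choices themselves, but they can entangle even cycles so that any two intersect while no small set meets them all. We show that this requires large directed tree-width among the positive edges. Without any restriction on these edges, we determine the worst case up to a logarithmic factor. We do not settle whether a bound on ν alone allows a polynomial algorithm by other means.

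Section 2 fixes notation and recalls the characterization. Section 3 gives the exact formula. Section 4 contains the strengthened characterization, its algorithmic consequences and the lower bounds. Section 5 relates them to earlier work, and Section 6 concludes. Appendix A collects auxiliary results and Appendix B contains the proofs.

## 2 Definitions and notation

A *program* Π is a finite set of rules

$$p_0\leftarrow p_1,\dots,p_l,\ \mathit{not}\ p_{l+1},\dots,\mathit{not}\ p_m .$$

For such a rule r, let head(r) = p₀, body⁺(r) = {p₁,…,p_l} and body⁻(r) = {p_{l+1},…,p_m}. A set X of atoms is an *answer set* if it is the least set closed under the rules head(r) ← body⁺(r) with body⁻(r) ∩ X = ∅ (Gelfond and Lifschitz 1988). We write n = |Π| and assume n ≥ 2. Logarithms have base 2.

The following notions are those of Konczak et al. (2006). The *rule dependency graph* (RDG) is Γ = (Π, E₀, E₁). It has a *0-edge* (r′,r) ∈ E₀ if head(r′) ∈ body⁺(r), and a *1-edge* (r′,r) ∈ E₁ if head(r′) ∈ body⁻(r). A pair with both labels counts as two edges.

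A *partial coloring* is a pair D = (D⊕, D⊖) of disjoint sets of rules. It is *total* if it colors every rule. We write ⊑ for componentwise inclusion. Each answer set X determines a total coloring C in which C⊕ consists of the rules with body⁺(r) ⊆ X and body⁻(r) ∩ X = ∅. Such colorings are *admissible*, and X = head(C⊕).

With respect to a partial coloring D, a rule r is

- *supported* if body⁺(r) ⊆ head(D⊕);
- *unsupported* if, for some q ∈ body⁺(r), all rules with head q are in D⊖;
- *blocked* if some 1-edge entering r starts in D⊕;
- *unblocked* if all 1-edges entering r start in D⊖.

A *support graph* for D is an acyclic graph (V,E) made of 0-edges, with D⊕ ⊆ V ⊆ Π∖D⊖, in which every positive body atom of every rule is the head of a predecessor of that rule. If one exists, then there is a *maximal* one, whose vertex set contains those of all others.

The operator 𝒫 adds to D⊕ all rules that are supported and unblocked, and adds to D⊖ all rules that are unsupported or blocked. It is undefined if a rule would get both colors. The operator 𝒰 maps D to (D⊕, Π∖V), where V is the vertex set of a maximal support graph. It is undefined if there is no support graph. We write (𝒫𝒰)\*(D) for the least extension of D that is fixed by both operators.

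A *coloring sequence of length ℓ* is a sequence C⁰,…,C^ℓ with C⁰ = (𝒫𝒰)\*((∅,∅)), in which C^{i+1} arises from C^i by giving a color to one uncolored rule and applying (𝒫𝒰)\*. We call that rule *chosen*. The result we strengthen is "Operational answer set characterization, II".

**Theorem 2.1 (Konczak, Linke and Schaub 2006).** *A total coloring is admissible iff it is the last element of a coloring sequence.*

All cycles are directed and have no repeated vertices, and *disjoint* means vertex-disjoint. A cycle is *even* if its number of 1-edges is even and not zero. We use three parameters of Γ:

- ν is the largest number of pairwise disjoint even cycles;
- τ is the least size of a set of rules meeting all even cycles;
- d is the directed tree-width (Johnson et al. 2001) of the *positive graph* (Π, E₀).

Tight programs, whose positive graph is acyclic, have d = 0. More generally, d ≤ k if every strong component of the positive graph becomes acyclic after deleting k rules. The other facts that we need about directed tree-width are stated in Appendix A.

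For k ≥ 2, the *cylindrical grid* G_k has vertices (i,c), with *row* 1 ≤ i ≤ k and *column* 1 ≤ c ≤ 2k. It has the edges (i,c) → (i,c+1), with columns taken modulo 2k. For i < k, it also has the edges (i+1,c) → (i,c) for odd c, and (i,c) → (i+1,c) for even c.

A *butterfly minor* is obtained by taking subgraphs and by contracting edges (u,v) that are the only edge leaving u or the only edge entering v. We fix a function F such that every digraph of directed tree-width at least F(k) − 1 has G_k as a butterfly minor. Its existence is the directed grid theorem, and F can be taken to be polynomially bounded (Theorem A.2).

## 3 Justification graphs

An applied rule needs all of its body literals to hold, whereas one failed literal explains why a rule is not applied. We record one such explanation for each rule.

**Definition 3.1.** Let C be an admissible coloring of Γ. A *justification graph* of C is a subgraph J of Γ with vertex set Π that satisfies the following conditions.

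1. For r ∈ C⊕, the edges of J entering r are all 1-edges of Γ entering r together with, for each q ∈ body⁺(r), one 0-edge from a rule in C⊕ with head q.
2. For r ∈ C⊖, the edges of J entering r are either
   - (a) a single 1-edge from a rule in C⊕, or
   - (b) the 0-edges from all rules with head q, for one atom q ∈ body⁺(r)∖head(C⊕).

We call J *founded* if no cycle of J lies inside C⊕. A *feedback set* of J is a set of rules that meets every cycle of J containing a rule of C⊕.

**Example 3.2.** Consider the program

$$\begin{array}{lll}
r_1:\ a\leftarrow \mathit{not}\ b\qquad & r_3:\ p\leftarrow a\qquad & r_5:\ q\leftarrow p\\
r_2:\ b\leftarrow \mathit{not}\ a & r_4:\ p\leftarrow q & r_6:\ c\leftarrow \mathit{not}\ p .
\end{array}$$

The answer set {b,c} has C⊕ = {r₂,r₆}, and its only justification graph is Γ itself. The set {r₂} is a feedback set, because the cycle through r₄ and r₅ lies inside C⊖. For the answer set {a,p,q}, the edge entering r₅ may come from r₃ or from r₄. Only the first option is founded.

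**Theorem 3.3.** *Every admissible coloring C has a founded justification graph. For a cycle of such a graph, the following are equivalent: it meets C⊕; it contains a 1-edge; it is even.*

Feedback sets account exactly for the choices in a coloring sequence. Let len(C) be the length of a shortest coloring sequence ending in C.

**Theorem 3.4.** *Let C be an admissible coloring of Γ.*

1. *Let Z be a feedback set of a justification graph of C. Then C = (𝒫𝒰)\*((C⊕ ∩ Z, C⊖ ∩ Z)), and some coloring sequence ending in C chooses only rules from Z.*
2. *The rules chosen in any coloring sequence ending in C form a feedback set of some justification graph of C.*

*Hence len(C) is the least size of a feedback set of a justification graph of C.*

## 4 Operational characterizations

### 4.1 Characterization with few choices

By Theorems 3.3 and 3.4, it is enough to meet the even cycles of one founded justification graph. This can be much cheaper than meeting those of Γ.

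**Theorem 4.1.** *Let J be a founded justification graph of an admissible coloring of Γ. Then J has*

1. *a feedback set of size at most 2ν·F(2(ν+1)(d+2));*
2. *a feedback set of size at most 6√(νn) log n.*

Accordingly, define

$$b(\Gamma)=\min\Big\{\ \tau,\ \ 2\nu\,F\big(2(\nu+1)(d+2)\big),\ \ 6\sqrt{\nu n}\,\log n\ \Big\}.$$

The middle term is polynomially bounded in ν and d and does not involve n. We obtain our main result.

**Theorem 4.2 (Operational characterization with few choices).** *Let Γ be the RDG of a program and let C be a total coloring of Γ. The following statements are equivalent.*

1. *C is admissible.*
2. *C is the last element of a coloring sequence of length at most b(Γ).*
3. *C = (𝒫𝒰)\*(D) for a partial coloring D that colors at most b(Γ) rules.*

Statement 3 says that all choices can be made at the outset. This bounds the search space.

**Corollary 4.3.** *Given Π and an integer b ≥ b(Γ), all answer sets can be listed in time (2n+1)^b times a polynomial in the size of Π. There are at most (2n+1)^b of them.*

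Thus existence, counting, and brave and cautious reasoning take polynomial time under fixed bounds on ν and d. They take quasi-polynomial time under polylogarithmic bounds. With a bound on ν only, the exponential factor is 2^{O(√(νn) log² n)}.

The bounds are supplied to the algorithm, which does not verify them. If they are wrong, it may miss answer sets, but everything it outputs is an answer set.

The next example shows the gain over τ. We give each vertex v of G_k two atoms, v and v′. We call the edges (1,2j−1) → (1,2j), for 1 ≤ j ≤ k, *rim edges*. We call the edges from column 2k to column 1 *seam edges*.

**Example 4.4.** Take the rules v ← v′ and v′ ← v for each vertex v of G_k. For each edge (u,v), add v′ ← not u if it is a rim or seam edge, and add v′ ← u otherwise. As verified in Appendix B, this program has

$$n\le 8k^2,\qquad \nu=1,\qquad d\le 1,\qquad \tau\ge (k-1)/2 .$$

Trying all colorings of a set that meets every even cycle therefore takes 2^{Ω(√n)} steps. For every program with this RDG, however, Theorem 4.2 bounds the number of choices by an absolute constant. The graph also has 2k² disjoint cycles of 0-edges, so it matters that ν ignores them.

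### 4.2 Lower bounds

The dependence on d cannot be removed, and the square root cannot be improved.

**Theorem 4.5.** *For all integers s ≥ 1 and k ≥ 2, there is a program with ν = s, d ≤ k and n ≤ 6sk² that has an admissible coloring C with*

$$\mathrm{len}(C)\ \ge\ sk/2\ \ge\ \sqrt{\nu n/24}.$$

The same programs show that directed tree-width is the right measure of positive recursion here.

**Corollary 4.6.** *Let 𝒢 be a class of digraphs closed under butterfly minors. The following statements are equivalent.*

1. *There is a function g such that len(C) ≤ g(ν) for all admissible colorings C of all programs whose positive graph is in 𝒢.*
2. *The class 𝒢 has bounded directed tree-width.*

Konczak et al. also consider choices restricted to one color or to supported rules. Theorem 4.2 fails under each of these restrictions.

**Example 4.7.** Take the rule h ← c and, for 1 ≤ i ≤ m, the rules a_i ← not h, b_i ← not a_i and c ← b_i. The RDG consists of m cycles that share only h ← c, so τ = 1. It is the only justification graph for the answer set {a₁,…,a_m}. In a sequence for this answer set, h ← c is never supported and is never colored ⊕. By Theorem 3.4, a sequence that chooses only supported rules, or only the color ⊕, needs m choices.

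For the color ⊖, the same reasoning applies to the answer set {h} of the program with the rules h ← not a₁,…,not a_m and a_i ← not h.

### 4.3 Summary

The table collects the worst-case bounds on the number of choices, for ν ≥ 1. The last column omits a polynomial factor.

| Positive graph | Upper bound | Lower bound | Time for all answer sets |
|---|---|---|---|
| arbitrary | O(√(νn) log n) | Ω(√(νn)) | 2^{O(√(νn) log² n)} |
| directed tree-width at most d | poly(ν,d) | νd/2, for d ≥ 2 | n^{poly(ν,d)} |

## 5 Discussion and related work

A program without even cycles has at most one answer set (You and Yuan 1994). Lin and Zhao (2004) bounded the number of answer sets by 2^k, where k is the total number of even cycles. Fichte (2012) and Fichte and Szeider (2015) obtained tractability from a small backdoor to the programs without even cycles. Trinh et al. (2025) proved the bound 2^{|U|}, where U meets all cycles with an even number of negative edges, including zero.

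These results use dependency graphs on atoms. To compare them with ours, replace each head p by a new atom p′ and add the rule p ← p′. Every cycle of the resulting RDG projects to a cycle on atoms with the same number of negative edges. A set of atoms meeting all even cycles thus gives an equally large set of rules that does so. Theorem 3.4 then recovers the bound 2^{|U|}.

Conversely, the lower bound on τ in Example 4.4 holds for sets of atoms as well. Our gain comes from letting the feedback set depend on the answer set. The price is that the parameter appears in the exponent of n, and the degree obtained from F is far too large for practical use.

Justification graphs are a rule-based variant of the justifications of Pontelli, Son and El-Khatib (2009). The parity argument in Theorem 3.3 is familiar from Boolean networks (Aracena 2008). Aracena, Richard and Salinas (2017) relate the fixed points of such networks to disjoint cycles. In that setting, cycles without negative edges count as a source of multiple solutions. For answer sets they need not be counted, because 𝒰 disposes of them.

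This difference changes the graph theory. Reed, Robertson, Seymour and Thomas (1996) proved that all cycles of a digraph can be met by a set whose size depends only on the number of disjoint cycles. We must meet only the cycles through prescribed edges, and for these the corresponding statement is false (Kawarabayashi et al. 2013). It is also false for even cycles (Gorsky et al. 2024). Our grid programs follow the pattern of the counterexample of Gorsky et al., in which every relevant cycle must touch the boundary of a cylinder.

The proof of Theorem 4.1(1) combines a standard separator recursion with the directed grid theorem, in the manner of Amiri et al. (2016). The proof of Theorem 4.1(2) uses region growing, as in Seymour (1995) and Even et al. (1998).

Finally, the lower bounds concern the operators 𝒫 and 𝒰. They make no claim about solvers that also propagate backwards or learn from conflicts, such as that of Gebser, Kaufmann and Schaub (2012).

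## 6 Conclusion

The number of choices needed to reach an answer set equals the least size of a feedback set of one of its justification graphs. For arbitrary normal programs, the worst case is √(νn) up to a logarithmic factor. When the positive graph has bounded directed tree-width, the number is polynomial in ν. This gives polynomial-time answer set computation for fixed ν and d, even where no small set meets all even cycles.

Two questions remain. The first is whether a stronger polynomial-time propagation operator can remove the dependence on d. The second is how far the polynomial in ν and d can be lowered towards the lower bound νd/2.

## Appendix A Auxiliary results

The first theorem gathers facts from Sections 4 and 5 and Appendix B of Konczak et al. (2006).

**Theorem A.1.**

1. *A total coloring is admissible iff it is fixed by 𝒫 and 𝒰.*
2. *If C is admissible, then C⊕ is the set of supported and unblocked rules, and C⊖ is the set of unsupported or blocked rules. Moreover, C⊕ is the vertex set of a support graph.*
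3. *If C is admissible and D ⊑ C, then 𝒫(D), 𝒰(D) and (𝒫𝒰)\*(D) are defined and lie between D and C. The last is reached by applying 𝒫 and 𝒰 alternately.*
4. *The operators 𝒫 and 𝒰 can be evaluated in polynomial time.*

A *haven of order w* in a digraph H assigns to each set Y of fewer than w vertices a strong component h(Y) of H − Y, such that Y′ ⊆ Y implies h(Y) ⊆ h(Y′).

**Theorem A.2.**

1. *A digraph with a haven of order w has directed tree-width at least w − 1.*
2. *There is a polynomially bounded integer function F such that, for k ≥ 2, every digraph of directed tree-width at least F(k) − 1 has G_k as a butterfly minor.*

Part 1 is due to Johnson et al. (2001). Kawarabayashi and Kreutzer (2015) proved that F exists, and Campos et al. (2026) proved a polynomial bound. Theorem 1 of arXiv:2612.30023 gives F(k) = O(k⁹² log¹⁵(2k)).

For a ≥ 0 and 1 ≤ j ≤ k − a, define a cycle Q_{a,j} of G_k as follows. It begins with the edge (a+1,2j−1) → (a+1,2j) and follows column 2j to row a+j. It then runs around that row to column 2j−1, and returns along this column to row a+1.

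**Lemma A.3.**

1. *For fixed a, the cycles Q_{a,j} pairwise intersect, and each vertex lies on at most two of them.*
2. *Every cycle of G_k uses exactly one seam edge. Any two cycles that meet row 1 intersect.*
3. *If G_{ms} is a butterfly minor of H, then H contains s families of m cycles each, with the following properties. Cycles from different families are disjoint. Cycles from the same family intersect. Each vertex lies on at most two of the cycles.*

*Proof.* **1.** For i < j, both Q_{a,i} and Q_{a,j} contain (a+i,2j). A vertex (i,c) can lie on Q_{a,j} only if j = i − a or j = ⌈c/2⌉.

**2.** Draw row i as the circle of radius k+1−i about the origin, and column c on the ray of angle πc/k. This drawing has no crossings, and the polar angle never decreases along an edge. Every cycle uses an edge of a row, so it has positive winding number. Being a simple closed curve, it winds exactly once and hence uses exactly one seam edge.

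Two disjoint cycles both enclose the origin, so one lies strictly inside the other. The inner one misses the outermost circle, which is row 1.

**3.** In G_{ms}, take the families {Q_{a,1},…,Q_{a,m}} for a = 0, m, …, (s−1)m. They occupy disjoint sets of rows, so Part 1 gives the three properties.

Now undo the contraction of an edge (u,v). Suppose it is the only edge leaving u; the other case is symmetric. A cycle through the contracted vertex becomes a cycle with the same remaining vertices that contains v and possibly u. All other cycles stay as they are. Thus two cycles intersect afterwards iff they did before, and each vertex is still on at most two cycles. Undoing deletions does not affect the cycles. ∎

## Appendix B Proofs

### B.1 Section 3

**Proof of Theorem 3.3.** We use Theorem A.1(2). Each rule in C⊖ is blocked or unsupported, so Condition 2 of Definition 3.1 can be met. Take the 0-edges required by Condition 1 from a support graph on C⊕. Rules in C⊕ are unblocked, so no 1-edge joins two of them. Since the support graph is acyclic, the resulting justification graph is founded.

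In any justification graph, 0-edges join rules of equal color and 1-edges join rules of different colors. So the number of 1-edges on any cycle is divisible by two. A cycle with a 1-edge is therefore even and meets C⊕. A cycle without a 1-edge has only one color, and in a founded graph that color is ⊖. ∎

**Proof of Theorem 3.4.** **1.** Let Z be a feedback set of a justification graph J. We first prove the following claim.

> If D ⊑ C is fixed by 𝒫 and 𝒰 and colors every rule of Z, then D = C.

Suppose that the set W of rules uncolored in D is nonempty. In the subgraph of J induced by W, take a strong component K that no edge enters from W∖K. Every J-predecessor of a rule in K then lies in K or is colored by D, with the same color as in C.

Suppose that K contains a rule r ∈ C⊕. A J-predecessor of r in K would give a cycle through r that avoids Z. So all J-predecessors of r are colored. By Condition 1, r is supported and unblocked in D. Then 𝒫 colors r, contradicting 𝒫(D) = D. Hence K ⊆ C⊖.

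Suppose that some r ∈ K falls under Condition 2(a). Its predecessor is in C⊕, hence outside K, and hence in D⊕. Then r is blocked in D, which is again impossible. So all rules of K fall under Condition 2(b).

Since 𝒰(D) = D, there is a support graph with vertex set Π∖D⊖, which contains K. Let r be the first rule of K in a topological order of this graph, and let q be its atom from Condition 2(b). Some earlier rule r′ ∉ D⊖ has head q. This rule is a J-predecessor of r and belongs to C⊖. As it is not in D⊖, it is uncolored, and so it lies in K. This contradicts the choice of r and proves the claim.

By Theorem A.1(3), the claim applies to (𝒫𝒰)\*((C⊕ ∩ Z, C⊖ ∩ Z)), which therefore equals C. To build a sequence, start with C⁰. As long as some rule of Z is uncolored, choose it and give it its color in C. By Theorem A.1(3), each C^i is defined and satisfies C^i ⊑ C. By the claim, the last one is C.

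**2.** Let Z be the set of chosen rules. Using Theorem A.1(3), expand the sequence into a chain

$$(\emptyset,\emptyset)=D_0\sqsubseteq D_1\sqsubseteq\dots\sqsubseteq D_N=C$$

in which each step is one choice, one application of 𝒫, or one application of 𝒰. Let t(r) be the first index at which r is colored. We select the edges entering r as follows.

- If r ∈ Z, take any edges allowed by Definition 3.1.
- If 𝒫 colors r with ⊕, then r is supported and unblocked in D_{t(r)−1}. So Condition 1 can be met by edges from rules r′ with t(r′) < t(r).
- If 𝒫 colors r with ⊖, then r is blocked or unsupported in D_{t(r)−1}. So Condition 2 can be met by edges from rules r′ with t(r′) < t(r).
- If 𝒰 colors r, let V be the vertex set of a maximal support graph for D_{t(r)−1}. Some q ∈ body⁺(r) is not in head(V), since otherwise r could be added to that graph as a sink. Every rule r′ with head q lies outside V, so it has color ⊖ and t(r′) ≤ t(r). Use q in Condition 2(b).

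This defines a justification graph. Along an edge entering a rule outside Z, the value of t does not decrease. It increases strictly if that rule is in C⊕. Hence no cycle that avoids Z contains a rule of C⊕. ∎

### B.2 Section 4

**Proof of Theorem 4.1.** Call a vertex set a *cover* of a subgraph H of J if it meets all even cycles of H. By Theorem 3.3, the covers of J are its feedback sets, and a cycle of J is even iff it has a 1-edge. If ν = 0, the empty set is a cover. Assume ν ≥ 1.

**1.** Put m = 2(d+2) and w = F(m(ν+1)).

*No subgraph of J has a haven of order w.* Otherwise G_{m(ν+1)} is a butterfly minor of J, by Theorem A.2. Take the ν+1 families given by Lemma A.3(3). If each contained a cycle with a 1-edge, then Γ would have ν+1 disjoint even cycles. So one family lies entirely in the positive graph.

A set Y of at most d+1 rules meets at most 2(d+1) < m cycles of this family. The remaining cycles pairwise intersect, so they lie in a single strong component h(Y) of (Π,E₀) − Y. If Y′ ⊆ Y, then these cycles also avoid Y′, and therefore h(Y) ⊆ h(Y′). Thus h is a haven of order d+2 in the positive graph. By Theorem A.2(1), that graph has directed tree-width at least d+1, a contradiction.

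*Constructing a cover.* Let H be a subgraph of J whose largest number of disjoint even cycles is j ≥ 1. We show by induction on j that H has a cover of size at most (2j−1)w.

Call a strong component *active* if it contains an even cycle. Suppose that H − Y had exactly one active component for every Y with |Y| < w. For Y′ ⊆ Y, an active component of H − Y lies inside an active component of H − Y′. So these components would form a haven of order w, which is impossible.

Hence, for some Y with |Y| < w, the number s of active components of H − Y is zero or at least two. If s = 0, then Y is a cover. If s ≥ 2, let j₁,…,j_s ≥ 1 be the largest numbers of disjoint even cycles in these components. Their sum is at most j, so each is smaller than j. Together with Y, the covers given by induction form a cover of H of size at most

$$w+\sum_{i=1}^{s}(2j_i-1)w\ \le\ (1+2j-s)\,w\ \le\ (2j-1)\,w .$$

Finally, J has at most ν disjoint even cycles, which gives the bound.

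**2.** Put R = ⌈√(n/ν) log n⌉ and ε = (log n)/R. Since ν ≤ n, we have 0 < ε ≤ 1, and hence (1+ε)^R ≥ 2^{εR} = n.

Take a maximal family of disjoint even cycles of J with at most 2R+1 vertices each, and delete their vertices. This removes at most ν(2R+1) vertices. In the remaining graph J′, every even cycle has more than 2R+1 vertices.

We show by induction on m that every induced subgraph H of J′ with m ≥ 1 vertices has a cover of size at most εm log m. If H has no 1-edge, the empty set is a cover. Otherwise fix a 1-edge (u,v) of H. Let O_i be the set of vertices reachable from v in H by at most i edges. Let I_i be the set of vertices from which u is reachable in H by at most i edges.

The sets O_R and I_R are disjoint. Otherwise there would be a path from v to u with at most 2R edges, and (u,v) would close it to an even cycle with at most 2R+1 vertices. So one of the two sets has at most m/2 elements. Assume that it is O_R; the other case follows by reversing all edges.

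Since |O₀| = 1 and |O_R| < n ≤ (1+ε)^R, there is an i < R with |O_{i+1}| ≤ (1+ε)|O_i|. Put a = |O_i|, so that 1 ≤ a ≤ m/2. Delete O_{i+1}∖O_i, which has at most εa elements. No remaining edge leaves O_i. Thus every remaining cycle lies inside O_i or outside O_{i+1}. Applying induction to these two parts gives a cover of H of size at most

$$\varepsilon a+\varepsilon a\log(m/2)+\varepsilon(m-a)\log m=\varepsilon m\log m .$$

Altogether, J has a cover of size at most

$$\nu(2R+1)+\frac{n\log^2 n}{R}\ \le\ 3\sqrt{\nu n}\,\log n+3\nu\ \le\ 6\sqrt{\nu n}\,\log n .\qquad ∎$$

**Proof of Theorem 4.2.** Let C be admissible, and take a founded justification graph J of C. By Theorem 3.3, a set meeting all even cycles of Γ is a feedback set of J. Together with Theorem 4.1, this shows that J has a feedback set of size at most b(Γ). Statements 2 and 3 now follow from Theorem 3.4(1).

Conversely, under either statement, C is total and is fixed by 𝒫 and 𝒰. It is admissible by Theorem A.1(1). ∎

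**Proof of Corollary 4.3.** At most (2n+1)^b partial colorings color at most b rules. To each of them, apply 𝒫 and 𝒰 alternately until an operator is undefined or a full round changes nothing. This takes at most n+1 rounds, each in polynomial time. If the process ends in a total fixed point C, record head(C⊕), discarding duplicates.

Every recorded set is an answer set, by Theorem A.1(1). Every answer set is recorded, by Theorems 4.2 and A.1(3). ∎

**Verification of Example 4.4.** The grid has 2k² vertices and 4k² − 2k edges, so n ≤ 8k². Identify the rule v ← v′ with the vertex v. The RDG is then G_k with each edge subdivided once and with a 2-cycle of 0-edges attached at each original vertex. Each rim or seam edge contributes exactly one 1-edge.

By Lemma A.3(2), the attached 2-cycles are the only cycles of the positive graph, so d ≤ 1. By the same lemma, an even cycle must use a rim edge, and any two such cycles intersect. So ν ≤ 1.

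For 2 ≤ j ≤ k, the cycle Q_{0,j} uses one rim edge and one seam edge, and is therefore even. Each rule, and likewise each atom, lies on at most two of these cycles. Hence ν = 1 and τ ≥ (k−1)/2. ∎

**Proof of Theorem 4.5.** Let Π_k consist of the following rules:

- v ← v′, for each vertex v of G_k;
- v′ ← u, for each edge (u,v) that is not a rim edge;
- z_e ← not u and v′ ← not z_e, for each rim edge e = (u,v), where z_e is a new atom.

There are 6k² − k rules. The RDG is G_k with each rim edge subdivided twice and every other edge subdivided once. Each rim edge contributes two 1-edges, and there are no other 1-edges. So the even cycles are exactly those that use a rim edge, and ν = 1 by Lemma A.3(2). Deleting the k rules v ← v′ with v in column 1 destroys all cycles, so d ≤ k.

Let X be the set of all atoms z_e. The reduct with respect to X contains the facts z_e and no other rule with an empty body. No z_e occurs in a body of the reduct. So X is an answer set. In its coloring C, the rules z_e ← not u have color ⊕ and all others have color ⊖.

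Every rule has exactly one body literal, and the rules in C⊕ have no positive one. Definition 3.1 therefore forces the justification graph to be the whole RDG. Each of the k cycles Q_{0,j} contains a rule of C⊕, and each rule lies on at most two of them. Hence every feedback set has at least k/2 elements.

Now take s copies of Π_k over disjoint sets of atoms, and color each copy by C. Then ν = s, d ≤ k and n ≤ 6sk². Every feedback set has at least sk/2 elements, and Theorem 3.4 gives the claim. ∎

**Proof of Corollary 4.6.** Statement 2 implies Statement 1 by Theorem 4.2.

Suppose that 𝒢 has unbounded directed tree-width. By Theorem A.2(2) and closure under butterfly minors, 𝒢 contains every cylindrical grid. The rows and columns of G_{3k} whose indices are divisible by three contain a copy of G_k with every edge subdivided twice. The RDG of Π_k is a butterfly minor of this copy, and so is its positive graph. Thus the positive graph of Π_k belongs to 𝒢 for every k.

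These programs have ν = 1 and admissible colorings with len(C) ≥ k/2. So Statement 1 fails. ∎
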